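\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathsf K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Query Reuse Cannot Amortize the Dimension in Worst-Case\\ Smooth Nonconvex Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order optimization (ZOO) spends about $d$ function evaluations on each reliable descent direction in $\R^d$. Query reuse tries to spread this cost over many steps. We show that, in the worst case, it can save only a constant factor, however long the run. Consider $L$-smooth nonconvex objectives with initial gap $\Delta$, and let $T=L\Delta/\epsilon^2$. For every $d\ge80$ and every $T$ above an absolute constant, randomized methods need $\Theta(dT)$ exact function values to reach Euclidean gradient norm $\epsilon$. The constants are absolute and there are no logarithmic factors. The previous randomized lower bound required $d\gtrsim T\log T$, so it covered only runs of $O(d^2)$ queries. Our bound also holds for directional derivatives, a case left open even in high dimension, and for arbitrary one-bit questions about the gradient. With reusable samples of gradient variance $\sigma^2$ and Gaussian value noise of variance $\omega^2$, the complexity is $\Theta(\K T)$, where $\K=d+d\sigma^2/\epsilon^2+d^2\omega^2L^2/\epsilon^4$, provided also that $\K\le e^d$. In each case a method that stores no past query is optimal up to a constant.
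\end{abstract}

\section{Introduction}

Zeroth-order optimization (ZOO) minimizes an objective from its values, as in black-box attacks and forward-only fine-tuning. On an $L$-smooth objective with initial gap $\Delta$, gradient descent reaches gradient norm $\epsilon$ in $O(T)$ steps, where $T=L\Delta/\epsilon^2$. Estimating each direction from fresh queries multiplies this count by the dimension \citep{ghadimi,nesterov}.

Consecutive gradients are similar, so discarding old queries looks wasteful. ZoAQ, by Feng and Shu \citep{feng}, retains past responses and acquires new ones only until its estimate agrees with the momentum. It saves a substantial fraction of the queries in experiments. Its analysis gives a local condition under which stored responses help, and bounds the total cost by a sum of local budgets. This raises a global question. Can some form of reuse make the average budget much smaller than the cost of one fresh direction? For example, could a method pay $\mathrm{poly}(d)$ queries once and then spend $o(d)$ per step?

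Existing lower bounds stop before this question becomes interesting. The known $\Omega(dT)$ bounds for exact values use a new orthogonal direction for each step, so they require $T\lesssim d/\log d$ \citep{xia,peng}. Such a run ends before the method has enough records to fit one quadratic model. For a given problem size and small $\epsilon$, the history can be far larger than any polynomial in $d$.

Long runs pose a geometric difficulty. A descending path of $T$ unit steps lies in a valley of depth $T$. Smoothness forces this valley to have width at least of order $\sqrt T$, and a method may be able to follow it in long strides. We prevent this by alternating wide chambers with narrow exits. The walls of a chamber carry no information about its exit. The exit can be found efficiently only by following a smaller valley inside the chamber, which has chambers of its own. The overheads of all these scales are summable, so the same coordinates can hold any number of independent estimation problems.

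The paper makes three contributions.
\begin{itemize}
\item We prove that the randomized exact-value complexity of smooth nonconvex stationarity is $\Theta(dT)$ for all $d\ge80$ and all $T$ above an absolute constant (Theorem~\ref{thm:main}). Memory, budgets, and query locations are unrestricted.
\item In the same range, we prove the same bound for directional derivatives and for one-bit queries. The first case settles a question left open by Peng, Tang, and Jia \citep{peng}.
\item We derive these bounds from one direct-sum result for local budgets (Proposition~\ref{prop:sum}). It also gives tight bounds for reusable stochastic samples and noisy values, as long as the local budget is at most $e^d$.
\end{itemize}

\section{Related Work and Positioning}

\paragraph{Query reuse and adaptive budgets.}
Past responses have been reused through gradient sketches \citep{sega}, lazy queries \citep{xiao}, and replay buffers \citep{zoar}. Adaptive sampling chooses the budget online \citep{byrd}, and ZoAQ combines the two ideas \citep{feng}. When the Hessian is Lipschitz, reusing a finite-difference Hessian improves the dimension dependence of Newton-type methods \citep{doikov}. We study the class in which only the gradient is Lipschitz, and our lower bound covers every way of using the history.

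\paragraph{Joint lower bounds in dimension and accuracy.}
Carmon et al.\ \citep{carmon} and Arjevani et al.\ \citep{arjevani} determined the first-order complexity in high dimension. The closest work to ours is by Xia and Yuan \citep{xia}. They prove the randomized exact-value bound $\Omega(dT)$ when $d\gtrsim T\log T$. They also prove joint stochastic bounds for samples whose Lipschitz constants have second moment $L_0^2$. Their recursive constructions extend the stochastic bounds to $T\le(L_0/\epsilon)^{2p}$, with constants that depend on $p$ and dimension at least of order $L_0^2/\epsilon^2$. They ask whether linear dependence on $\Delta$ is optimal above some dimension threshold. We show that it is when no Lipschitz bound is imposed on the objective. Our use of a gated workspace to hold each estimation problem follows their construction.

Peng et al.\ \citep{peng} prove $\Omega(dT)$ for deterministic methods when $T\le d/\log(ed)$, also with gradient projections. They leave the randomized case open for that oracle. Zhang et al.\ \citep{balls} obtain joint stochastic bounds in logarithmic dimension, with queries, outputs, and the gap restricted to a ball. Table~\ref{tab:compare} compares the noiseless results on $\R^d$.

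\paragraph{Low-dimensional stationarity.}
Hidden paths are a classical source of lower bounds for local search and stationarity \citep{aldous,vavasis,bubeck}, and a clock coordinate is used in \citep{clock}. In dimensions one and two, $o(T)$ queries suffice \citep{chewi,hollender}, so some dimension threshold is necessary. Recent work studies the optimality of gradient descent in fixed dimension, with a lower bound for every fixed $d\ge6$ \citep{fixed}, and gradient--Hessian trade-offs in logarithmic dimension \citep{wu}. We do not claim the accuracy exponent in fixed dimension as new. Our subject is the cost that multiplies $T$, uniformly in $d$ and $T$.

\begin{table}[h]
\centering
\caption{Lower bounds of order $dT$ for noiseless oracles on $\R^d$, for $T$ above a constant.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Source & Methods & Oracle & Range\\
\midrule
Xia and Yuan \citep{xia} & randomized & values & $d\gtrsim T\log T$\\
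Peng et al.\ \citep{peng} & deterministic & values, projections & $T\le d/\log(ed)$\\
Theorem~\ref{thm:main} & randomized & values, projections, bits & $d\ge80$, no upper limit on $T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

\subsection{Objectives and Oracles}

The objective $F:\R^d\to\R$ has an $L$-Lipschitz gradient and satisfies $F(0)-\inf F\le\Delta$. Norms are Euclidean. The goal is a point $\theta$ with $\|\nabla F(\theta)\|\le\epsilon$, and $T\triangleq L\Delta/\epsilon^2$.

An instance also specifies continuously differentiable sample functions $f(\cdot;\xi)$ such that, for all $\theta$,
\[
\E f(\theta;\xi)=F(\theta),\qquad \E\|\nabla f(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2 .
\]
When $\sigma=0$ we take $f=F$. Independent samples $\xi_1,\xi_2,\dots$ are drawn once and are not observed. A method may return to any of them. We consider three oracles.
\begin{itemize}
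\item \textbf{Values.} A query $(\theta,i)$ returns $f(\theta;\xi_i)$ plus fresh $\mathcal N(0,\omega^2)$ noise. Exact values are the case $\sigma=\omega=0$.
\item \textbf{Directional derivatives.} A query $(\theta,v,i)$ returns $f(\theta;\xi_i)$ and $\ip{\nabla f(\theta;\xi_i)}{v}$. Here $\omega=0$.
\item \textbf{Bits.} A query names $\theta$ and a measurable set, and learns whether $(F(\theta),\nabla F(\theta))$ lies in the set. Here $\sigma=\omega=0$.
\end{itemize}
A method is any measurable randomized rule that maps the full history to the next query or to an output. The output need not have been queried. The complexity $Q$ is the least $N$ such that some method with at most $N$ queries succeeds with probability at least $2/3$ on every instance.

\subsection{Local Budgets}

\begin{definition}[Fresh Local Budget]
\[
\K\triangleq d+\frac{d\sigma^2}{\epsilon^2}+\frac{d^2\omega^2L^2}{\epsilon^4}.
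\]
\end{definition}

Up to a constant, averaging $\K$ fresh two-point estimates recovers a gradient of norm $\epsilon$ to constant relative error (Appendix~\ref{app:upper}). Thus $\K$ is a worst-case counterpart of the oracle alignment budget of \citep{feng} without history. Reuse would give more than a constant saving exactly when $Q\ll\K T$.

\section{Nested Blocks: A Hard Objective of Any Length}
\label{sec:construction}

Let $d\ge80$, $n=\lfloor(d-1)/2\rfloor$, and $m=d-1-n$. Then $m\ge n\ge39$ and $n\ge d/3$. Write a point as $(t,y,z)\in\R\times\R^n\times\R^m$. We call $t$ the time, although a method may query any $t$ at any moment.

Fix a smooth function $S:\R\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $S'>0$ on $(0,1)$. Put
\[
M=\max\{2,\max S'\},\qquad w(\rho)=1-S(\rho-1),\qquad \varphi(x)=w(\|x\|).
\]
The bump $\varphi$ equals $1$ on the unit ball and vanishes outside the ball of radius $2$.

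\subsection{Blocks and the Hidden Path}

Let $P_*$ be a large absolute constant and let $P>P_*^2$. Starting from $P$, repeatedly replace $x$ by $x/\lceil x^{1/6}\rceil$ until the result is at most $P_*^2$. List the numbers obtained as $P_0<\dots<P_H=P$, and define
\[
b_k=\frac{P_k}{P_{k-1}}\in\mathbb N,\qquad \ell_k=P_k^{3/4},\qquad g_k=12P_k^{2/3},\qquad D_0=P_0,\qquad D_k=b_k(D_{k-1}+2\ell_k).
\]

A \emph{block} of level $k$ is a time interval $I=[t_I,t_I+D_k)$. The root is $[0,D)$ with $D=D_H$. Blocks of level $0$ are \emph{leaves}. A block of level $k\ge1$ consists of $b_k$ repetitions of three half-open intervals:
\[
\text{a \emph{travel} of length }\ell_k,\qquad\text{a \emph{child} block of level }k-1,\qquad\text{a \emph{fade} of length }\ell_k .
\]

We now define a smooth path $\gamma:\R\to\R^n$. It is zero for $t\le0$, and it is constant on fades and for $t\ge D$. The \emph{anchor} of a level-$k$ block $I$ is $a_I=\gamma(t_I)$, and its \emph{exit} is $e_I=\gamma(t_I+D_k)$. Each child $J$ of $I$ has anchor $a_J=a_I+\ell_kv_J$. On the travel $[t_0,t_0+\ell_k)$ that precedes $J$,
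\begin{equation}
\gamma(t)=(1-\lambda)\gamma(t_0)+\lambda a_J,\qquad \lambda=S\big((t-t_0)/\ell_k\big).
\label{eq:travel}
\end{equation}
On a leaf $I$, we set $\gamma(t)=a_I+\ell_0v_I'\,S\big((t-t_I-D_0/2)/\ell_0\big)$. All vectors $v_J$ and $v'_I$ are independent and uniform in the unit ball of $\R^n$.

\subsection{Layers}

The valley around $\gamma$ is a superposition of layers, one born at each time $s\in[0,D]$. Let $r(a)=(1+a)^{5/9}$. For $t\ge s$, the \emph{attached} shape of layer $s$ follows the path. Its shape when \emph{parked} at a level-$k$ block $J$ stays at the anchor and widens:
\[
W_s^{\rm att}(t,y)=\varphi\Big(\frac{y-\gamma(t)}{r(t-s)}\Big),\qquad
W_s^{J}(t,y)=\varphi\Big(\frac{y-a_J}{r(t-s)+8\ell_kS((t-t_J)/\ell_k)}\Big).
\]
For a non-root block $J$ of level $k$, let $J^+$ be $J$ together with the fade that follows it. Put $\lambda_J(t)=S\big((t-t_J-D_k)/\ell_{k+1}\big)$, which is zero on $J$ and rises to one during the fade. For $s\le t<D$, let $J$ be the largest block with $s<t_J$ and $t\in J^+$, and set
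\[
W_s=(1-\lambda_J)W_s^J+\lambda_JW_s^{\rm att}.
\]
If there is no such block, set $W_s=W_s^{\rm att}$. For $t\ge D$, set $W_s=\big(1-S((t-D)/\ell_H)\big)W_s^{\rm att}$.

The parked layers form the chamber of $J$, and they do not depend on the path inside $J$. The fade closes the chamber except near its exit.

With $\beta(s)=S(s)S(D-s)$, the depth contributed by a block $I$ at $t\in I$ is
\[
B_I(t,y)=\varphi(y-\gamma(t))+2\int_{t_I}^t\beta(s)W_s(t,y)\,ds .
\]
Let $B$ be this expression for the root, at all $t\in\R$, where the integrand is zero for $s\notin[0,D]$. With $\Psi(x)=\int_{-\infty}^xS$, define
\[
U(t,y)=\Psi\Big(\sqrt{1+\|y\|^2}-8M(t-2)\Big),\qquad \Phi^\circ(t,y)=t+U(t,y)-B(t,y).
\]
This function descends forward in time along the path. Away from the valley, it descends back toward the start.

\subsection{Alignment Gate}

Each leaf $I$ holds an independent vector $u_I\sim\mathcal N(0,\mathrm{Id}_m/m)$, conditioned on $\|u_I\|\le2$. Let $\delta=e^{-14}$, $R=10M$, and $\pi(z)=z\,\varphi(z/R)$. With $\tau=(t-t_I)/D_0$, put
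\[
\mu_I(t)=S(10\tau-3)S(7-10\tau),\qquad
\nu_I(t,y)=S(10\tau-2)S(8-10\tau)\,\varphi\Big(\frac{y-a_I}{4\ell_0}\Big),
\]
\begin{equation}
G_I(t,y,z)=-\nu_I(t,y)\ip{u_I}{\pi(z)}+\mu_I(t)\Big(1-\varphi\Big(\frac{z-u_I}{\delta}\Big)\Big)B_I(t,y).
\label{eq:gate}
\end{equation}
The first term is a linear \emph{tilt} toward $u_I$. The second is a \emph{mask}. It cancels the moving part of the valley unless $z$ is close to $u_I$. The normalized hard objective is
\[
\Phi(t,y,z)=\Phi^\circ(t,y)+\tfrac12\|z\|^2+\sum_{\text{leaves }I}G_I(t,y,z).
\]
Sample $i$ replaces $u_I$, in the tilt only, by $u_I+\bar\sigma\zeta_{I,i}/\sqrt m$, where the $\zeta_{I,i}$ are independent standard Gaussian vectors. The value noise has standard deviation $\bar\omega$. The parameters $\bar\sigma$ and $\bar\omega$ are rescaled versions of $\sigma$ and $\omega$.

\section{Theory: Geometry, Local Cost, and Direct Sum}

We first locate the stationary points of $\Phi$. We then bound the cost of one leaf and show that these costs add. Appendices~\ref{app:prelim}--\ref{app:main} contain the proofs.

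\subsection{Stationarity Requires the Final Exit}

\begin{lemma}[Uniform Regularity]
\label{lem:regular}
There is an absolute constant $L_*\ge1$ such that, for every choice of the hidden vectors, $\nabla\Phi$ is $L_*$-Lipschitz and $\Phi(0)-\inf\Phi\le5P$. The samples are unbiased and have gradient variance at most $L_*^2\bar\sigma^2$.
\end{lemma}

\begin{lemma}[Location of Stationary Points]
\label{lem:locate}
There is an absolute constant $\epsilon_*\in(0,1)$ such that $\|\nabla\Phi(t,y,z)\|\le\epsilon_*$ implies $\|y-e_{\rm root}\|<2$.
\end{lemma}

Neither constant depends on the dimension or on the number of levels.

\subsection{One Leaf Costs One Local Budget}

For $t\in I$, the part of $\Phi$ that belongs to a block $I$ is $\Phi_I=-B_I+\sum_{\text{leaves }J\subseteq I}G_J$.

\begin{definition}[Exit Game]
In the game for a level-$k$ block $I$, the player knows $a_I$. A \emph{move} is either an oracle query to $\Phi_I$ with $t\in I$, or a guess $y\in\R^n$. Guesses receive no answer. The player wins if some guess satisfies $\|y-e_I\|\le g_k$.
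\end{definition}

Set
\begin{equation}
N_0=\Big\lfloor\max\Big\{\frac m4,\ \frac{m\bar\sigma^2}{4},\ \frac{m^2\bar\omega^2}{8R^2}\Big\}\Big\rfloor .
\label{eq:N0}
\end{equation}

\begin{lemma}[Leaf Cost]
\label{lem:leaf}
Suppose $N_0\le e^d$. With any of the three oracles, a player with $N_0$ moves wins the game for a leaf with probability at most $1/8$.
\end{lemma}

\subsection{Local Budgets Add}

\begin{proposition}[Direct Sum]
\label{prop:sum}
Suppose $N_0\le e^d$. With any of the three oracles, a player with at most $\frac12N_0P/P_0$ moves wins the game for the root with probability at most $2P^{-1/12}$.
\end{proposition}

The root has $P/P_0$ leaves, so the player must pay half the sum of their budgets. The proof gives the player a complete description of every finished block for free. The bound therefore does not come from stale records or limited memory.

\begin{theorem}[Complexity with Unrestricted Reuse]
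\label{thm:main}
There are absolute constants $c,C,T_0>0$ such that the following holds for each of the three oracles. If $d\ge80$, $T\ge T_0$, and $\K\le e^d$, then
\[
c\,\K T\le Q\le C\,\K T .
\]
There is a distribution over instances on which every method with at most $c\K T$ queries succeeds with probability at most $CT^{-1/12}$. The upper bound is attained without storing past queries. When $\sigma=\omega=0$, the condition $\K\le e^d$ is automatic and $Q=\Theta(dL\Delta/\epsilon^2)$.
\end{theorem}

\section{Consequences: Limits of Reuse Across Oracles}

Letting $T\to\infty$ in Theorem~\ref{thm:main} rules out any one-time investment in a model of the objective.

\begin{corollary}[No Amortization]
Suppose $h(d)+a(d)T$ exact values suffice for all $T$, where $h$ is an arbitrary function. Then $a(d)\ge cd$ for every $d\ge80$.
\end{corollary}

This applies to ZoAQ with any history length, threshold rule, budget cap, and backbone. It is consistent with the savings reported in \citep{feng}, which are constant factors on particular tasks. A saving that grows with $d$ or $T$ requires structure beyond smoothness.

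A gradient projection of rank $q$ is determined by $q$ directional derivatives. This gives the bound left open in \citep{peng}, and the case $q=d$ gives a first-order bound in logarithmic dimension.

\begin{corollary}[Gradient Projections]
Suppose a query returns $F(\theta)$ and $V^\top\nabla F(\theta)$ at cost $1+\operatorname{rank}V$. For $d\ge80$ and $T\ge T_0$, randomized methods need total cost $\Omega(dT)$.
\end{corollary}

\begin{corollary}[Stochastic Gradients]
Suppose a query returns the value and full gradient of a reusable sample. For $d\ge\max\{80,\,2\log(1+\sigma^2/\epsilon^2)\}$ and $T\ge T_0$, randomized methods need $\Omega\big(T(1+\sigma^2/\epsilon^2)\big)$ queries.
\end{corollary}

\section{Conclusion}

For $d\ge80$ and $T\ge T_0$, finding a stationary point of a smooth nonconvex objective takes $\Theta(dT)$ exact values in the worst case. Noise replaces $d$ by the fresh local budget $\K$, as long as $\K\le e^d$. Nested blocks place order $T$ independent estimation problems in one space of fixed dimension, and no use of the history can share their cost by more than a constant factor.

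\appendix

\section{Notation and Preliminaries}
\label{app:prelim}

Until Appendix~\ref{app:main}, $C$ denotes a constant that depends only on $S$, and in particular not on $P_*$. We take $P_*$ large enough for finitely many inequalities, none of which requires it to depend on $d$ or $P$.

\subsection{Scales}

We have $P_k^{1/6}\le b_k\le2P_k^{1/6}$ and $P_k=b_kP_{k-1}$. Hence
\begin{equation}
P_*\le P_0\le P_*^2,\qquad P_{k-1}^{1/5}\le b_k\le3P_{k-1}^{1/5},\qquad \ell_{k-1}/\ell_k\le P_{k-1}^{-3/20}.
\label{eq:scales}
\end{equation}
Since $P_k\ge2^kP_*$, the sum $\sum_kP_k^{-\alpha}$ tends to zero as $P_*\to\infty$ for each fixed $\alpha>0$. Using $\ell_i\le3P_{i-1}^{9/10}$, we get
\[
D_k/P_k=1+2\sum_{i=1}^k\ell_i/P_{i-1}\le2 .
\]
Therefore $D_{k+1}\le6P_k^{6/5}$. Because $7^{5/9}<3$, it follows that
\begin{equation}
r(D_{k+1})\le g_k/4\quad(k<H),\qquad r(2D_k)\le g_k/4,\qquad g_k\le\ell_k\le D_k/10 .
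\label{eq:radii}
\end{equation}
For $P_*\ge e^{117}$, the bounds $n\ge39$ and $n\ge d/3$ give
\begin{equation}
e^dP_k^{-n/13}\le e^dP_*^{-n/39}P_k^{-2}\le P_k^{-2}.
\label{eq:hit}
\end{equation}
We will also use that a uniform point of a ball of radius $\ell$ in $\R^n$ lies in a given ball of radius $g$ with probability at most $(g/\ell)^n$.

\subsection{The Path}

By induction on $k$ and convexity, $\|\gamma(t)-a_I\|\le\sum_{i\le k}\ell_i\le2\ell_k$ on a level-$k$ block $I$. Thus $\|\gamma'\|\le C$ everywhere. Also $\|\gamma''\|\le C/\ell_k$ on the travels of a level-$k$ block, and $\|\gamma''\|\le C/\ell_0$ on leaves. All derivatives of $\gamma$ vanish at the endpoints of travels, blocks, and fades.

A block of level $k\ge1$ starts with a travel over distance at most $\ell_k$. In a leaf, the path initially rests for time $D_0/2\ge\ell_0$. So for every level-$k$ block $J$,
\begin{equation}
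\|\gamma(t)-a_J\|\le2\ell_kS\big((t-t_J)/\ell_k\big)
\label{eq:inside}
\end{equation}
on $J$, and on $J^+$ if $J$ is not the root. The first travel of the root also gives $\|\gamma(t)\|\le Mt$ for all $t\ge0$, and $\|\gamma(t)\|\le\ell_HS(6/\ell_H)\le1/10$ for $t\le6$.

\section{Geometry of the Hard Objective}

\subsection{Layer Estimates}

Each shape that enters $W_s$ is a bump $V(t,y)=\varphi\big((y-a(t))/\varrho(t)\big)$. Write $r=r(t-s)$. Wherever the shape has nonzero weight,
\begin{equation}
\varrho\ge r+4\|a-\gamma(t)\|,\qquad \|a'\|+|\varrho'|\le C,\qquad \|a''\|+|\varrho''|\le C/r .
\label{eq:bump}
\end{equation}
To verify this, note that $|r'|\le1$ and $|r''|\le1/r$, and consider the two shapes.

Suppose the layer is parked at $J$, of level $k$. By maximality of $J$, the layer was born in the parent of $J$. Hence $r\le r(D_{k+1})\le\ell_k$ and $\varrho\le9\ell_k$. Now Eq.~\eqref{eq:inside} and the formula for $\varrho$ give Eq.~\eqref{eq:bump}.

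For the attached shape, only $\gamma''$ needs attention. Suppose $t$ lies in a travel of a level-$k$ block $I$, or in a leaf $I$ with $k=0$. Every layer born before $t_I$ is then fully parked. So an attached layer has $r\le r(D_k)\le\ell_k$, and $\|\gamma''\|\le C/r$.

The weights of the shapes change over times $\ell_{k+1}$ or $\ell_H$, which are at least $r$ while the change takes place. The pieces of $W_s$ agree to all orders in $t$ where they meet. Thus $W_s$ is smooth on $t\ge s$. The first two derivatives of $\varphi$ are bounded independently of the dimension, so the chain rule gives
\begin{equation}
\|\nabla W_s\|\le C/r(t-s),\qquad \|\nabla^2W_s\|\le C/r(t-s)^2 .
\label{eq:layer}
\end{equation}

These bounds on the radii also locate the support of $\Phi_I$. If $I$ has level $k\ge1$ and $t\in I$, then $\Phi_I$ and all its samples satisfy
\begin{equation}
\Phi_I(t,y,z)=0\quad\text{whenever}\quad\|y-\gamma(t)\|>20\ell_{k-1}.
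\label{eq:support}
\end{equation}
Indeed, every bump in $y$ that occurs in $\Phi_I$ has radius parameter at most $9\ell_{k-1}$ and center within $2\ell_{k-1}$ of $\gamma(t)$.

\subsection{Regularity}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $X(t,y)=\int_0^t\beta(s)W_s(t,y)\,ds$. Since $W_s(s,y)=\varphi(y-\gamma(s))$, writing $W_s(t,y)=W_s(s,y)+\int_s^t\partial_tW_s$ and applying Fubini's theorem gives
\begin{equation}
\nabla X=\big(\beta(t)\varphi(y-\gamma(t)),\,0\big)+\int_0^t\beta(s)\nabla W_s(t,y)\,ds .
\label{eq:leibniz}
\end{equation}
The first term is $C$-Lipschitz. Because $\int_0^\infty r(a)^{-2}da=9$, Eq.~\eqref{eq:layer} makes the second term $C$-Lipschitz in $y$. Between times $0\le t<t'$, it changes by at most
\[
\int_t^{t'}C\,ds+\int_t^{t'}\!\!\int_0^t\frac{C}{r(t''-s)^2}\,ds\,dt''\le C(t'-t).
\]
The Hessians of $U$ and $\varphi(y-\gamma(t))$ are bounded by $C$. Hence $\nabla\Phi^\circ$ is $C$-Lipschitz.

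Each factor in Eq.~\eqref{eq:gate} is bounded and has a bounded Lipschitz gradient, with constants that depend only on $S$, $\delta$, and $P_*$. The functions $G_I$ have disjoint supports in time. This proves the smoothness claim.

We have $0\le B\le1+2D$. Also $t+U\ge0$, because $\Psi(x)\ge\max\{0,x-1\}$. The masks are nonnegative, and $\frac12\|z\|^2-2\|z\|\ge-2$. Thus $\Phi\ge-3-2D$ and $\Phi(0)\le16M$. Since $D\le2P$, the gap is at most $5P$.

At a given point, a sample differs from $\Phi$ by at most one term $-\bar\sigma\nu_I\ip{\zeta}{\pi(z)}/\sqrt m$. This term has mean zero. Its gradient has second moment at most $\bar\sigma^2\big(\|\nabla\nu_I\|^2\|\pi\|^2+\|\nabla\pi\|_{\rm F}^2\big)/m\le C\bar\sigma^2$.
\end{proof}

\subsection{Stationary Points}

\begin{lemma}[The Valley Has No Early Stationary Point]
\label{lem:valley}
There is $\epsilon_0>0$, depending only on $S$, such that $\|\nabla\Phi^\circ(t,y)\|\le\epsilon_0$ implies $t>D-1$ and $\|y-\gamma(t)\|<2$.
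\end{lemma}

\begin{proof}
Let $\rho=\|y-\gamma(t)\|$ and $\psi=S\big(\sqrt{1+\|y\|^2}-8M(t-2)\big)$. Then $\partial_tU=-8M\psi$, and $\psi=1$ for $t\le2$.

\emph{Case $\rho\le1$.} By Eq.~\eqref{eq:bump}, every bump equals one at this point and has zero gradient. For $t\le D-1$, Eq.~\eqref{eq:leibniz} gives $\partial_t\Phi^\circ=1-8M\psi-2\beta(t)$. At least one of $\psi$ and $\beta(t)$ equals one, so $\partial_t\Phi^\circ\le-1$.

\emph{Case $\rho>1$.} Let $\partial_\rho$ be the derivative in $y$ along $(y-\gamma(t))/\rho$. We show that the radial slopes of the different terms cannot cancel.

Where a bump $V$ has nonzero gradient, $\|y-a\|\ge\varrho\ge4\|a-\gamma(t)\|$. The angle between $y-a$ and $y-\gamma(t)$ is then at most $\arcsin(1/4)$. Consequently
\[
-\partial_\rho V\ge\tfrac12\|\nabla_yV\|,\qquad
|\partial_tV|\le(\|a'\|+2|\varrho'|)\|\nabla_yV\|\le C(-\partial_\rho V).
\]
The same bounds hold for $\varphi(y-\gamma(t))$.

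Next suppose $\psi>0$. If $t\ge6$, then $\|y\|\ge8M(t-2)-1\ge4Mt$. If $t\le6$, then $\|y\|\ge0.9$. In both cases $\|y\|\ge\max\{0.9,4\|\gamma(t)\|\}$. Hence $\partial_\rho U\ge\psi/2$ and $|\partial_tU|\le16M\partial_\rho U$.

It follows that $\partial_\rho\Phi^\circ$ is a sum and integral of nonnegative terms, and
\begin{equation}
\partial_\rho\Phi^\circ\ge|w'(\rho)|+\psi/2,\qquad
\partial_t\Phi^\circ=1-2\beta(t)w(\rho)+Z+E,\qquad |E|\le C\partial_\rho\Phi^\circ .
\label{eq:balance}
\end{equation}
Here $E$ collects the time derivatives of $U$ and of the bumps, and $Z$ collects those of the weights.

During the fade after a level-$k$ block $J$, a parked layer contributes $2\beta(s)\lambda_J'(W_s^J-W_s^{\rm att})$ to $Z$. The support of $W_s^{\rm att}$ lies within $4\ell_k$ of $a_J$, where $W_s^J=1$. So this contribution is nonnegative. It vanishes for $\rho\le2$, because $r(t-s)\ge r(D_0)\ge2$. The cutoff after time $D$ also contributes a nonnegative amount. Thus $Z\ge0$ everywhere, and $Z=0$ if $\rho\le2$ and $t\le D$.

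Choose $\epsilon_0<1/4$ so that $C\epsilon_0\le1/4$ in Eq.~\eqref{eq:balance}, and so that $|w'|>\epsilon_0$ wherever $w\in[1/8,7/8]$. If $\|\nabla\Phi^\circ\|\le\epsilon_0$, then $|E|\le1/4$, $t>2$, and $w(\rho)\notin[1/8,7/8]$. The case $w(\rho)<1/8$ would give $\partial_t\Phi^\circ\ge1/2$. Hence $w(\rho)>7/8$, and so $\rho<2$. Finally, $t\le D-1$ would give $\partial_t\Phi^\circ\le-1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
Let $\epsilon_*=\min\{\epsilon_0,\delta\}/2$ and suppose $\|\nabla\Phi\|\le\epsilon_*$. The root ends with a fade, so $\gamma(t)=e_{\rm root}$ for $t>D-1$. By Lemma~\ref{lem:valley}, it suffices to show $\|\nabla\Phi^\circ\|\le\epsilon_0$. This is immediate unless $t$ lies in a leaf $I$. In that case
\[
\nabla_z\Phi=z-\nu_I\nabla\pi(z)^\top u_I+\kappa(z-u_I),
\]
where $\kappa\ge0$, and $\kappa=0$ if $\|z-u_I\|\ge2\delta$. The middle term has norm at most $2(1+2M)\le5M$. Hence $\|z\|<R$, and $\pi$ is the identity near $z$.

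If $(t,y)$ lies in the support of $\mu_IB_I$, then $\tau\in[0.3,0.7]$ and $\|y-a_I\|\le\ell_0+2r(D_0)\le4\ell_0$. So $\nu_I=1$ and $\nabla_z\Phi=(1+\kappa)(z-u_I)$. Then $\|z-u_I\|\le\delta/2$, and the mask vanishes near the point. It also vanishes near the point if $(t,y)$ is outside that support. The tilt changes the gradient in $(t,y)$ by at most $2R\|\nabla\nu_I\|\le C/\ell_0\le\epsilon_0/2$. This proves the claim.
\end{proof}

\section{Exit Games and Query Accounting}

The \emph{data} of a block $I$ are the vectors $v_J$ of its proper descendants and the vectors $v'_J,u_J,\zeta_{J,i}$ of its leaves. They are independent of $a_I$. Together with $a_I$, they determine $\Phi_I$, its samples, and $e_I$.

We use one property of the oracles repeatedly. If two functions differ by a known function, then one query to either can be simulated by one query to the other. Time derivatives at the left endpoint of an interval are taken from the right. We may fix the player's random seed, and we pad its strategy with dummy moves so that it never stops.

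\subsection{Leaf Cost}

The three terms of Eq.~\eqref{eq:N0} are the familiar costs of estimating a linear function from exact, two-point, and noisy observations \citep{duchi,shamir13}. We need a version with exponentially small success probability.

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
Consider a \emph{shadow run}, in which queries are answered with $\varphi((z-u_I)/\delta)$ replaced by zero, and with $B_I$ replaced by zero for $\tau\ge0.6$. For $\tau<0.4$, the path rests at $a_I$ and $B_I$ is known. For $0.4\le\tau<0.6$, the mask cancels $B_I$ exactly. So the shadow function is a known function plus the tilt, and the shadow run is independent of $v_I'$.

For $\tau\ge0.6$, the function $B_I$ is supported within $2r(D_0)\le g_0$ of $e_I$. The real and shadow runs therefore agree, and the player loses, unless some shadow move has
\[
\|y-e_I\|\le g_0\qquad\text{or}\qquad\|z-u_I\|\le2\delta .
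\]
By Eq.~\eqref{eq:hit}, the first event has probability at most $N_0(12P_0^{-1/12})^n\le e^dP_0^{-n/13}\le P_0^{-2}$.

For the second event, remove the conditioning $\|u_I\|\le2$, at the cost of a factor two in probability. Suppose first that the oracle returns values or directional derivatives. We claim that, at any point of the shadow run, the posterior of $u_I$ is Gaussian with at least $m/2$ covariance eigenvalues of size at least $1/(2m)$. We distinguish which term attains the maximum in Eq.~\eqref{eq:N0}.
\begin{enumerate}
\item For the first term, condition on all sample vectors and value noise. Each query makes at most two linear measurements of $u_I$. At least $m/2$ dimensions remain unmeasured, and they keep variance $1/m$.
\item For the second term, condition on the value noise. Each query makes at most two linear measurements of one vector $u_I+\bar\sigma\zeta_{I,i}/\sqrt m$. Orthonormalize the measurements within each sample, so that each new one has fresh Gaussian noise. The posterior precision is $m(\mathrm{Id}+\Lambda)$ with $\Lambda=\bar\sigma^{-2}\sum_i\Pi_i$, where $\Pi_i$ projects onto the span measured in sample $i$. We have $\operatorname{tr}\Lambda\le2N_0/\bar\sigma^2\le m/2$.
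\item For the third term, the oracle returns noisy values. Condition on the sample vectors. Each query measures $u_I$ along a vector of norm at most $2R$, with noise variance $\bar\omega^2$. The precision is $m(\mathrm{Id}+\Lambda)$ with $\operatorname{tr}\Lambda\le4R^2N_0/(m\bar\omega^2)\le m/2$.
\end{enumerate}
In the last two cases, at least $m/2$ eigenvalues of $\Lambda$ are at most one. Adaptivity does not affect these formulas, because each measurement is determined by earlier answers. This proves the claim.

Let $q=\lceil m/2\rceil$. A Gaussian measure gives the most mass to a ball when the ball is centered at its mean, and $\Pr(\chi_q^2\le xq)\le(ex)^{q/2}$ for $x<1$. So the next move has $\|z-u_I\|\le2\delta$ with probability at most
\[
\Pr(\chi_q^2\le8\delta^2m)\le(16e\delta^2)^{q/2}\le e^{-12q}\le e^{-2d}.
\]
We take a union bound over $N_0\le e^d$ moves. For the bit oracle, the shadow decision tree contains at most $2^{N_0}\le e^d$ points $z$, and the same estimate applies to each of them under the prior. In all cases the player wins with probability at most $P_0^{-2}+2e^{-d}\le1/8$.
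\end{proof}

\subsection{Direct Sum}

When $T$ is very large, a method will pass some leaves by luck. The induction allows for a summable fraction of such failures at each level.

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Let $p_0=1/8$. For $k\ge1$, put
\[
p_k=2b_k^{-1/2},\qquad \eta_k=p_{k-1}+2b_k^{-1/4},\qquad N_k=\lceil(1-\eta_k)b_k\rceil N_{k-1}.
\]
For large $P_*$ we have $\sum_k\eta_k\le1/2$. Hence $\frac12N_0P_k/P_0\le N_k\le N_0P_k/P_0$. Also $p_H\le2P^{-1/12}$. It suffices to prove that $N_k$ moves win any level-$k$ game with probability at most $p_k$. Lemma~\ref{lem:leaf} is the case $k=0$.

Let $I$ have level $k\ge1$ and children $J_1,\dots,J_b$, where $b=b_k$. We simulate the player in stages $j=1,\dots,b-1$. At the start of stage $j$, we reveal $v_{J_1},\dots,v_{J_j}$ and the data of $J_1,\dots,J_{j-1}$.

\emph{Shadow runs.} The shadow run of stage $j$ continues the player from its current state for $N_{k-1}$ moves. Queries are answered as follows.
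\begin{enumerate}
\item If $t<t_{J_j}$, the true answer is computed from the revealed information.
\item If $t\in J_j$, the true answer is obtained by one query to $\Phi_{J_j}$. This is possible because $\Phi_I-\Phi_{J_j}$ consists of layers parked at the known anchor $a_{J_j}$.
\item Suppose $t$ is in the fade after $J_j$, or in the next travel with $\lambda\le1/2$ in Eq.~\eqref{eq:travel}. The answer omits $\varphi(y-\gamma(t))$ and all attached shapes. What remains is known. The answer is correct unless $\|y-\gamma(t)\|\le2r(D_k)$, which we call a \emph{near hit}.
\item At all later times, the answer treats $\Phi_I$ as zero. By Eq.~\eqref{eq:support}, it is correct unless $\|y-\gamma(t)\|\le20\ell_{k-1}$, which we call a \emph{far hit}.
\end{enumerate}
A winning guess also counts as a far hit.

If the shadow run has no near hit, we keep all its moves and call the stage \emph{full}. Otherwise we keep the moves before the first near hit, discard the rest, and start the next stage with that move still unanswered. Far hits do not affect this procedure.

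The state at the start of stage $j$ depends only on the revealed information and on past value noise. So the unrevealed vectors still have their product law. Moreover, the shadow run of stage $j$ is independent of $v_{J_i}$ and of the data of $J_i$ for all $i>j$.

\emph{Near hits.} In case 3, we have $\gamma(t)=(1-\lambda)e_{J_j}+\lambda a_{J_{j+1}}$ with $\lambda\le1/2$, where $\lambda=0$ on the fade. Condition also on $v_{J_{j+1}}$, and turn each such query into the guess $(y-\lambda a_{J_{j+1}})/(1-\lambda)$. A near hit puts this guess within $4r(D_k)\le g_{k-1}$ of $e_{J_j}$. The shadow run thus defines a strategy for the game of $J_j$ with at most $N_{k-1}$ moves. By induction, the stage fails to be full with conditional probability at most $p_{k-1}$.

Apply Chebyshev's inequality to the martingale formed by centering these failure indicators. Except with probability $b^{-1/2}$, the number of full stages is at least
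\[
b-1-bp_{k-1}-b^{3/4}\ge(1-\eta_k)b .
\]
In that event at least $N_k$ moves are kept.

\emph{Far hits.} In case 4, there are $i>j$ and $\alpha\ge1/2$, determined by $t$, such that $\gamma(t)-\alpha\ell_kv_{J_i}$ does not depend on $v_{J_i}$. On $J_i^+$ this holds with $\alpha=1$. On a travel, use the destination if $\lambda>1/2$ and the preceding child otherwise. So a query is a far hit with probability at most $(40\ell_{k-1}/\ell_k)^n$.

Similarly, $e_I-\ell_kv_{J_b}$ does not depend on $v_{J_b}$, and $j<b$. So a guess wins with probability at most $(g_k/\ell_k)^n=(12P_k^{-1/12})^n$. By Eq.~\eqref{eq:scales}, both probabilities are at most $P_{k-1}^{-n/13}$. Using Eq.~\eqref{eq:hit}, the probability of a far hit in any shadow run is at most
\[
bN_{k-1}P_{k-1}^{-n/13}\le P_k\,e^dP_{k-1}^{-n/13}\le3P_{k-1}^{-4/5}\le b^{-1/2}.
\]

\emph{Comparison with the real game.} Couple the real game to the simulation by using the value noise of the kept moves. This noise has the correct law, since whether a move is kept is decided before its noise is drawn. If there is no far hit, every kept query receives its true answer and no kept guess wins. Except with probability $2b^{-1/2}=p_k$, the player therefore does not win in its first $N_k$ moves.
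\end{proof}

\section{Proof of the Main Theorem}
\label{app:main}

The constant $P_*$ is now fixed, and $c,C$ denote absolute constants.

\subsection{Lower Bound}

Set
\[
F(\theta)=\frac{L_*\epsilon^2}{L\epsilon_*^2}\,\Phi\Big(\frac{L\epsilon_*}{L_*\epsilon}\,\theta\Big),\qquad
P=\frac{\epsilon_*^2T}{5L_*},\qquad
\bar\sigma=\frac{\epsilon_*\sigma}{L_*\epsilon},\qquad
\bar\omega=\frac{\epsilon_*^2L\omega}{L_*\epsilon^2},
\]
and rescale the samples in the same way. For $T\ge T_0$ we have $P>P_*^2$. By Lemma~\ref{lem:regular}, $F$ is $L$-smooth, its gap is at most $\Delta$, and its samples have gradient variance at most $\sigma^2$. Value noise $\omega$ for $F$ corresponds to $\bar\omega$ for $\Phi$, and $\|\nabla F\|\le\epsilon$ corresponds to $\|\nabla\Phi\|\le\epsilon_*$. Equation~\eqref{eq:N0} gives $c\K\le N_0\le\K\le e^d$.

A method with $N$ queries yields a player for the root game with at most $N+1$ moves.
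\begin{itemize}
\item For $t<0$, the function $\Phi$ is known.
\item For $0\le t<D$, it is the known function $t+U+\frac12\|z\|^2$ plus $\Phi_{\rm root}$.
\item For $t\ge D$, it agrees locally with that known function unless $\|y-e_{\rm root}\|\le2r(2D)\le g_H$. The player guesses $y$ and answers from the known function.
\item At the end, the player guesses the $y$ component of the output.
\end{itemize}
The simulation is exact until a guess wins. By Lemma~\ref{lem:locate}, the player wins whenever the method succeeds. Since $\frac12N_0P/P_0-1\ge c\K T$ for $T\ge T_0$, Proposition~\ref{prop:sum} bounds the success probability of any method with $c\K T$ queries by $2P^{-1/12}\le CT^{-1/12}$. This is below $2/3$, so the method fails the requirement on some instance. \qed

\subsection{Upper Bound without Reuse}
\label{app:upper}

The following arguments are standard \citep{ghadimi,shamir17,bergou}, and we include them for completeness. Let $u$ be uniform on the unit sphere.

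For the first two oracles, let $h=\epsilon/(2L)$ and let $F_h$ be the average of $F$ over balls of radius $h$. Then $F_h$ is $L$-smooth, its gap is at most $\Delta+Lh^2$, and $\|\nabla F_h-\nabla F\|\le\epsilon/2$. Query one fresh sample at $\theta\pm hu$, call the answers $Y_\pm$, and set $\hat g=d(Y_+-Y_-)u/(2h)$. The divergence theorem gives $\E\hat g=\nabla F_h(\theta)$. The Poincar\'e inequality on the sphere gives $\operatorname{Var}_uf(\theta+hu;\xi)\le h^2\,\E_u\|\nabla f(\theta+hu;\xi)\|^2/(d-1)$. Hence
\[
\E\|\hat g\|^2\le\frac{d^2}{h^2}\Big(\E_\xi\operatorname{Var}_uf(\theta+hu;\xi)+\omega^2\Big)\le C\big(d\|\nabla F_h(\theta)\|^2+\epsilon^2\K\big).
\]
Run $\theta\leftarrow\theta-\eta\hat g$ with $\eta=c/(L\K)$. Since $\K\ge d$, the descent inequality shows that a uniformly chosen iterate among the first $N$ satisfies
\[
\E\|\nabla F_h\|^2\le\frac{2(\Delta+Lh^2)}{\eta N}+CL\eta\epsilon^2\K .
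\]
This is at most $\epsilon^2/12$ for small $c$ and $N=O(\K T)$. Markov's inequality gives success probability at least $2/3$.

For the bit oracle, run $\theta\leftarrow\theta-\eta\operatorname{sign}(\ip{\nabla F(\theta)}{u})u$ with $\eta=\epsilon/(6L\sqrt d)$. We have $\E|\ip{\nabla F}{u}|\ge\|\nabla F\|/(2\sqrt d)$. A uniformly chosen iterate therefore satisfies $\E\|\nabla F\|\le2\sqrt d\,\Delta/(\eta N)+\epsilon/6$, which is at most $\epsilon/3$ for $N\ge72dT$. Markov's inequality completes the proof. \qed

\section{Limitations and Future Directions}

The threshold $d\ge80$ is not optimized. The constant $c$ is very small and $T_0$ is very large, so the theorem describes scaling and does not predict practical query counts. With noise we assume $\K\le e^d$, and we do not determine the complexity beyond that range. We impose no Lipschitz bound on the objective, so the gap dependence in the Lipschitz model of \citep{xia} is not settled here. Only $F$ is required to be $L$-smooth. The smoothness of our samples grows with $\sigma/\epsilon$, which leaves room for variance reduction when every sample is $L$-smooth. Finally, the result concerns the worst case and the Euclidean gradient norm. It does not limit the gains from reuse on objectives with further structure.

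\end{document}
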